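# SHARP ITERATION COMPLEXITY OF AN INERTIAL-RELAXED THREE-TERM CONJUGATE GRADIENT PROJECTION METHOD FOR MONOTONE EQUATIONS WITH JACOBIANS OF LOW HÖLDER REGULARITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yin, Huang, Jian and Han proved that their inertial-relaxed three-term conjugate gradient projection method reaches residual $\epsilon$ in $O(\epsilon^{-4})$ iterations. We study how far this bound can be improved, under their parameter conditions and in fixed dimension, when the mapping is monotone and $L$-Lipschitz and its Jacobian is $\beta$-Hölder continuous. We prove that the unmodified method stops within $O(\epsilon^{-4/(1+\beta)}+\epsilon^{-10/3})$ iterations. Conversely, if $\beta<1$ and the first trial steplength exceeds $1/L$, we construct equations in $\mathbb R^5$ on which it needs $\Omega(\epsilon^{-4/(1+\beta)})$ iterations. For such steplengths and in dimension at least five, the exponent $4/(1+\beta)$ is therefore exact when $0<\beta\le1/5$. For $\beta>1/5$ our two bounds do not match. The improvement is due to the line-search points: at the inertial points, the original rate $k^{-1/4}$ remains sharp for every $\beta<1$.

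*Mathematics subject classification:* 65K10, 65H10, 90C60.

*Key words:* Monotone equations, Projection method, Iteration complexity, Lower bound, Hölder continuous Jacobian.

## 1. Introduction

We are concerned with the number of iterations that a derivative-free projection method needs to solve

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a zero and is monotone, that is,

$$\langle F(x)-F(y),x-y\rangle\ge0,\quad\forall\,x,y\in\mathbb R^n.$$

Many methods for (1.1) follow the scheme of Solodov and Svaiter [11]. A line search finds a hyperplane that separates the current point from the solutions, and the point is projected onto it. The line search is often weighted by the residual at the trial point [8, 10]. Yin, Huang, Jian and Han [12] combined such a line search with a three-term direction, inertia and relaxation in a method called IRTTCGPMN. Adapting the analysis of Alves and Marcavillaca [1], they obtained the best-residual rates $O(k^{-1/4})$ and $o(k^{-1/4})$ for locally Lipschitz pseudo-monotone mappings. We know of no published improvement of these rates for that method.

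For the extragradient method with a short constant step, smoothness of the Jacobian does not affect the exponent. Golowich et al. [5] proved the last-iterate rate $k^{-1/2}$ for Lipschitz Jacobians, with a matching lower bound on affine problems. Gorbunov et al. [6] then removed the assumption on the Jacobian. Anchored methods attain the rate $k^{-1}$, also without it [13].

This raises the question of whether a smoother mapping improves the exponent $1/4$ in [12], and by how much. Let $\omega$ be a modulus of continuity of the Jacobian, and define $\Lambda_\epsilon$ by

$$\Lambda_\epsilon\,\omega(\Lambda_\epsilon)=\epsilon. \tag{1.2}$$

Our results hold for monotone $L$-Lipschitz mappings, initial distance at most $R\le1$ from a solution, small $\epsilon$, and the parameter conditions of [12].

- IRTTCGPMN stops within $O\big(R^2(\Lambda_\epsilon^{-4}+n^{4/3}\epsilon^{-10/3})\big)$ iterations (Theorem 3.1). Thus any Hölder continuity of the Jacobian improves the exponent, although the method uses no derivatives.
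- Suppose that $n\ge5$, that the first trial steplength $\gamma$ satisfies $\gamma L>1$, and that $\omega(t)/t\to\infty$ as $t\to0$. Then the method can require $\Omega(R^2\Lambda_\epsilon^{-4})$ iterations. The same examples show that the rate for the particular residual estimated in [12, Theorem 4.2] cannot be improved (Theorem 4.1).
- In fixed dimension the two bounds match whenever $\omega(t)$ is at least a positive multiple of $t^{1/5}$ near zero (Theorem 4.2).

The lower bounds concern this method, not all first-order methods. Table 1.1 summarizes the comparison.

**Table 1.1:** Iterations needed for residual $\epsilon$. In the last two rows, $n\ge5$ is fixed and $\gamma L>1$.

| Method | Problem class | Upper bound | Lower bound |
|---|---|---|---|
| Extragradient [5, 6] | Monotone, Lipschitz | $\epsilon^{-2}$ | $\epsilon^{-2}$, even for affine $F$ |
| Inertial hybrid proximal extragradient [1] | Monotone inclusions | $\epsilon^{-2}$ | – |
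| IRTTCGPMN [12] | Pseudo-monotone, locally Lipschitz | $\epsilon^{-4}$ | – |
| **IRTTCGPMN, this paper** | Monotone, Lipschitz, $C^{1,\beta}$, $0<\beta\le1/5$ | $\epsilon^{-4/(1+\beta)}$ | $\epsilon^{-4/(1+\beta)}$ |
| **IRTTCGPMN, this paper** | Monotone, Lipschitz, $C^{1,\beta}$, $1/5<\beta<1$ | $\epsilon^{-10/3}$ | $\epsilon^{-4/(1+\beta)}$ |

Section 2 recalls the method and its basic estimates. Section 3 proves the upper bound. Section 4 constructs the examples and derives the sharp complexity, and Section 5 concludes.

## 2. Motivation and Algorithm

We first state the method of [12]. Write $F_k=F(w_k)$, where $w_k$ is the inertial point defined below. The direction is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\left(\frac{\langle F_k,\bar y\rangle}{D}-\frac{\|\bar y\|^2\langle F_k,d_{k-1}\rangle}{D^2}\right)d_{k-1}+t\,\frac{\langle F_k,d_{k-1}\rangle}{D}\,\bar y. \tag{2.1}$$

Here $s=w_k-w_{k-1}$, $y=F_k-F_{k-1}$, and

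$$\begin{aligned}
\bar y&=y+\big(\|F_k\|+\max\{0,-\langle y,s\rangle/\|s\|^2\}\big)s,\\
D&=\max\{\|F_{k-1}\|^2,\ \mu\|d_{k-1}\|\|\bar y\|,\ \langle d_{k-1},\bar y\rangle\},\\
t&=\min\{\bar t,\ \max\{0,1-\langle y,s\rangle/\|y\|^2\}\}.
\end{aligned}$$

A quotient $0/0$ is read as $0$.

**Algorithm 2.1 (IRTTCGPMN).**

**Step 0.** Choose $\gamma,\sigma,\nu,\hat\eta,\mu>0$, $\tau\in(0,1)$, $\bar t\in[0,1)$, sequences $\{\alpha_k\}$ and $\{\rho_k\}$, and a point $x_0$. Put $x_{-1}=w_{-1}=x_0$ and $k=0$.

**Step 1.** Put $w_k=x_k+\alpha_k(x_k-x_{k-1})$ and compute $d_k$.

**Step 2.** Let $\eta_k$ be the largest of $\gamma,\gamma\tau,\gamma\tau^2,\dots$ for which $z_k=w_k+\eta_kd_k$ and $G_k=F(z_k)$ satisfy

$$-\langle G_k,d_k\rangle\ge\sigma\eta_k\min\{\nu,\hat\eta\|G_k\|\}\|d_k\|^2. \tag{2.2}$$

**Step 3.** Put

$$\ell_k=\frac{\langle G_k,w_k-z_k\rangle}{\|G_k\|},\qquad x_{k+1}=w_k-\rho_k\ell_k\frac{G_k}{\|G_k\|}.$$

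Increase $k$ by one and return to Step 1.

The method stops as soon as one of $\|F(x_k)\|$, $\|F_k\|$, $\|d_k\|$, $\|G_k\|$ is at most the tolerance $\epsilon$.

The following assumption is in force throughout. It is conditions (3.22)–(3.23) of [12], with their auxiliary parameter eliminated.

**Assumption 2.1.** For all $k\ge0$,

$$0\le\alpha_k\le\alpha_{k+1}\le\alpha<1,\qquad 0<\underline\rho\le\rho_k\le\overline\rho<\frac{2(1-\alpha)^2}{2\alpha^2-\alpha+1}.$$

The letters $c,C$ denote positive constants that may change from line to line. They, and the constants implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $L$, $\alpha$, $\underline\rho$, $\overline\rho$ and the seven scalar parameters of Step 0. We write

$$a_k=\|F_k\|,\qquad v_k=\ell_k+\|x_k-x_{k-1}\|+\|w_k-w_{k-1}\|.$$

The first lemma contains everything we need about the direction. Its second estimate is a restart property of the kind studied by Gilbert and Nocedal [4].

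**Lemma 2.1.** *For every $k\ge0$,*

$$\langle F_k,d_k\rangle\le-ca_k^2,\qquad \|d_k\|\asymp a_k, \tag{2.3}$$

$$\|d_k+F_k\|\lesssim\|F_k-F_{k-1}\|+a_k\|w_k-w_{k-1}\|. \tag{2.4}$$

*Proof.* Relation (2.3) is [12, Lemma 3.1], and (2.4) is trivial for $k=0$. For $k\ge1$ put $X=\|d_{k-1}\|\|\bar y\|/D$. Then $X\le1/\mu$, and $X\lesssim\|\bar y\|/a_{k-1}$ by (2.3). Hence (2.1) gives

$$\|d_k+F_k\|\le a_k(2X+X^2)\lesssim(a_{k-1}+\|y\|)X\lesssim\|\bar y\|+\|y\|.$$

Finally, $\|\bar y\|\le2\|y\|+a_k\|s\|$. □

Next we restate the estimates of [12] so that they can start at any index.

**Lemma 2.2.** *Let $F$ be monotone with $F(x^*)=0$. Suppose that $F$ is $L$-Lipschitz on a set containing $x^*$ and all points at which the method evaluates it. Suppose also that*

$$E_K:=\|x_K-x^*\|^2+\|x_K-x_{K-1}\|^2+\|w_K-w_{K-1}\|^2\le1.$$

*Then, over the completed iterations $k\ge K$,*

$$\sum_{k\ge K}v_k^2\lesssim E_K,\qquad \|x_k-x^*\|+\|z_k-x^*\|+a_k\lesssim\sqrt{E_K}, \tag{2.5}$$

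$$\eta_k\asymp1,\qquad \|G_k\|\lesssim a_k,\qquad \ell_k\gtrsim a_k^2,\qquad \|d_k+F_k\|\lesssim v_k. \tag{2.6}$$

*Proof.* Put $u_k=\|x_k-x^*\|^2$. By [12, (3.27)], there are numbers $0\le s_k\le C$ such that $\zeta_k=u_k-\alpha_ku_{k-1}+s_k\|x_k-x_{k-1}\|^2$ satisfies

$$\zeta_{k+1}\le\zeta_k-c\|x_{k+1}-x_k\|^2.$$

Since $\zeta_K\le CE_K$, we have $u_k\le\alpha u_{k-1}+CE_K$ for $k>K$. Thus $u_k\lesssim E_K$, and $\zeta_k\ge-CE_K$ for $k>K$. Summation gives $\sum_{k\ge K}\|x_k-x_{k-1}\|^2\lesssim E_K$. Steps 1–3 and (2.3) now give (2.5).

The lower bound on $\eta_k$ is [12, Lemma 4.1]. Consequently $\|w_k-z_k\|\asymp a_k$ and $\|G_k\|\lesssim a_k\lesssim1$. By (2.2),

$$\ell_k\ge\sigma\min\{\nu/\|G_k\|,\hat\eta\}\|w_k-z_k\|^2\gtrsim a_k^2.$$

The last estimate in (2.6) follows from (2.4). □

We remove the inertia by an auxiliary sequence, as is customary for the heavy-ball method [3]. Put $c_k=\sum_{j\ge k}\alpha_k\cdots\alpha_j$, so that $0\le c_k\le\alpha/(1-\alpha)$.

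**Lemma 2.3.** *Suppose that scalars or vectors satisfy $U_{k+1}-U_k=\alpha_k(U_k-U_{k-1})+f_k$. Then $\widehat U_k:=U_k+c_k(U_k-U_{k-1})$ satisfies*

$$\widehat U_{k+1}=\widehat U_k+(1+c_{k+1})f_k.$$

*Proof.* Write $\widehat U_{k+1}=U_k+(1+c_{k+1})(U_{k+1}-U_k)$ and use $c_k=\alpha_k(1+c_{k+1})$. □

For $U_k=x_k$ and $\lambda_k:=(1+c_{k+1})\rho_k\ell_k/\|G_k\|$, this gives

$$\widehat x_{k+1}=\widehat x_k-\lambda_kG_k,\qquad \lambda_k\|G_k\|\asymp\ell_k,\qquad \|\widehat x_k-w_k\|\lesssim v_k. \tag{2.7}$$

**Remark 2.1.** Relations (2.5) and (2.6) imply $\sum_{k\ge K}a_k^4\lesssim E_K$, which is the rate in [12]. This estimate can be tight only if $G_k$ is usually almost orthogonal to $d_k$. We shall see that such steps force $a_k$ to grow, provided that $F$ is nearly affine between $w_k$ and $z_k$ and the monotonicity inequality is nearly tight. The deviation from an affine map is of order $a_k\omega(a_k)$, which explains (1.2).

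## 3. An Improved Upper Bound

A *modulus* is a continuous, increasing, concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. In particular, $\omega(Ct)\le C\omega(t)$ for $C\ge1$. This section uses the following assumption.

**Assumption 3.1.** The mapping $F$ is monotone and continuously differentiable, and $F(x^*)=0$. On a convex set containing $x^*$ and all points at which the method evaluates $F$,

$$\|F'(x)\|\le L,\qquad \|F'(x)-F'(y)\|\le\omega(\|x-y\|). \tag{3.1}$$

Moreover, $I=\{K,\dots,K+N-1\}$ is a nonempty block of completed iterations with $E:=E_K\le1$ and $\|G_k\|\ge\epsilon>0$ for all $k\in I$.

By Lemma 2.2, $\epsilon\lesssim a_k\lesssim\sqrt E$ on $I$. Define

$$M_{jk}=\langle G_j-G_k,z_j-z_k\rangle\ge0,\qquad T=\sum_{k\in I}\lambda_k.$$

The usual ergodic estimate bounds the average of $M_{jk}$ over all pairs. We need information about nearby pairs, which form a negligible fraction of all pairs. The next lemma obtains it from the low rank of $M$. It uses an Auerbach basis, much as well-conditioned bases are used in $\ell_1$ regression [2].

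**Lemma 3.1.** *Under Assumption 3.1, there are numbers $m_k\ge0$ such that*

$$M_{jk}\le m_jm_k\quad(j,k\in I),\qquad \sum_{k\in I}\lambda_km_k\lesssim n\sqrt{TE}. \tag{3.2}$$

*Proof.* For any point $y$, (2.7) gives

$$2\lambda_j\langle G_j,\widehat x_j-y\rangle=\|\widehat x_j-y\|^2-\|\widehat x_{j+1}-y\|^2+\lambda_j^2\|G_j\|^2.$$

Also, $\lambda_j\langle G_j,z_j-\widehat x_j\rangle\le\lambda_j\langle G_j,w_j-\widehat x_j\rangle\le Cv_j^2$. Taking $y=z_k$ and using (2.5), we find that $\sum_{j\in I}\lambda_j\langle G_j,z_j-z_k\rangle\le CE$. Therefore

$$Q:=\sum_{j,k\in I}\lambda_j\lambda_kM_{jk}=2\sum_{k\in I}\lambda_k\sum_{j\in I}\lambda_j\langle G_j,z_j-z_k\rangle\lesssim TE.$$

Let $V$ be the space of functions of $k\in I$ spanned by $1$, $\langle G_k,z_k\rangle$, and the coordinates of $G_k$ and $z_k$. Its dimension $r$ is at most $2n+2$, and it contains every row and column of $M$. Give it the norm $\|\varphi\|_V=\sum_k\lambda_k|\varphi(k)|$.

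Auerbach's lemma [9, Proposition 1.c.3] states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $\varphi_1,\dots,\varphi_r$ be such a basis of $V$, and put $u=\sum_i|\varphi_i|$. Then

$$\sum_k\lambda_ku(k)=r,\qquad |\varphi(k)|\le u(k)\|\varphi\|_V\quad(\varphi\in V).$$

Applying the inequality in each index and using $M\ge0$, we get

$$M_{jk}\le u(k)\sum_{k'}\lambda_{k'}M_{jk'}\le u(j)u(k)Q.$$

Take $m_k=u(k)\sqrt Q$. □

Put $r_k=(m_k+v_k)/a_k$. The following lemma is the growth estimate announced in Remark 2.1.

**Lemma 3.2.** *There are a constant $\theta\in(0,1/2]$ and a number $\epsilon_0\in(0,1/2]$, the latter depending also on $\omega$, with the following property. Let Assumption 3.1 hold with $\epsilon\le\epsilon_0$, and put $\delta=\theta\epsilon$ and $\Lambda=\theta\Lambda_\epsilon$. Suppose that indices $i<j$ in $I$ satisfy*

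$$\frac\delta2\le\sum_{k=i}^{j-1}\ell_k\le2\delta,\qquad v_k\le\delta\quad(i\le k\le j). \tag{3.3}$$

*Then $|a_j-a_i|\le a_i/2$. If also $a_i\le2\Lambda$, then*

$$\log\frac{a_j}{a_i}\ge\frac{c\,\delta\epsilon}{a_i^2}-C\left(r_i+r_j+\frac1\epsilon\sum_{k=i}^{j-1}\ell_kr_k\right). \tag{3.4}$$

*Proof.* The constants in this proof are independent of $\theta$. Write $a=a_i$, so that $\delta\lesssim\theta a$. For $i\le k\le j$, relations (2.6), (2.7) and (3.3) give

$$\|w_k-w_i\|+\|F_k-F_i\|+\|d_k+F_i\|\lesssim\delta. \tag{3.5}$$

Thus $|a_k-a|\le a/2$ when $\theta$ is small.

Now let $a\le2\Lambda$. Then $a\omega(a)\le2\theta\epsilon$, and $\omega(a)$ is as small as we wish if $\epsilon_0$ is small. All the points $w_k,z_k$ with $i\le k\le j$ lie within $O(a)$ of $w_i$. Hence the average of $F'$ over a segment joining two of them is $J+O(\omega(a))$, where $J=F'(w_i)$. We proceed in three parts.

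(1) *Changes of steplength.* By (2.3) and (2.6),

$$\langle F_i-G_i,w_i-z_i\rangle\ge ca^2-\ell_i\|G_i\|\ge(c-C\theta)a^2.$$

The left side equals $\eta_i^2\langle Jd_i,d_i\rangle+O(a^2\omega(a))$. Hence $\langle Jd_i,d_i\rangle\gtrsim a^2$. Moreover, (3.5) gives

$$z_k-z_i=(\eta_k-\eta_i)d_i+O(\delta).$$

If $\eta_k\ne\eta_i$, then $|\eta_k-\eta_i|\ge(1-\tau)\max\{\eta_k,\eta_i\}\gtrsim1$. In that case

$$M_{ik}\ge(c-C\theta-C\omega(a))a^2\gtrsim a^2,$$

so $m_i+m_k\gtrsim a$. If $\eta_k=\eta_i$, then $\|z_k-z_i\|\lesssim\delta$. In both cases,

$$\|G_k-G_i\|\lesssim\delta+m_i+m_k. \tag{3.6}$$

If $\eta_j\ne\eta_i$, then $r_i+r_j\gtrsim1$. In that case (3.4) holds because $\log(a_j/a_i)$ and $\delta\epsilon/a^2$ are bounded. We may therefore assume that $\eta_j=\eta_i=:\eta$.

(2) *A two-point identity.* Write $\Delta z=z_j-z_i$, and define $\Delta w,\Delta d,\Delta F,\Delta G$ in the same way. All five differences are $O(\delta)$. Let $B$ be the average of $F'$ over $[z_i,z_j]$. Then

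$$\Delta G=B\Delta z,\qquad G_i-F_i=\eta Bd_i+O(a\omega(a)).$$

By monotonicity, $B+B^\top$ is positive semidefinite, and its norm is at most $2L$. Hence $\|(B+B^\top)\Delta z\|^2\le4LM_{ij}$. It follows that

$$\begin{aligned}
\langle G_i-F_i,\Delta z\rangle+\eta\langle\Delta G,d_i\rangle
&=\eta\langle(B+B^\top)\Delta z,d_i\rangle+O(\delta a\omega(a))\\
&=O\big(a(m_i+m_j)+\theta\delta\epsilon\big).
\end{aligned} \tag{3.7}$$

Since $\Delta z=\Delta w+\eta\Delta d$, the left side of (3.7) equals

$$\langle G_i-F_i,\Delta w\rangle-\eta\langle F_i,\Delta d\rangle+\eta\big[\langle G_j,d_j\rangle-\langle G_i,d_i\rangle-\langle\Delta G,\Delta d\rangle\big].$$

We have $\langle G_k,d_k\rangle=-\ell_k\|G_k\|/\eta_k$, so the bracket is $O(a(v_i+v_j)+\delta^2)$. By (2.6) and (2.7),

$$\Delta d=-\Delta F+O(v_i+v_j),\qquad \Delta w=-\sum_{k=i}^{j-1}\lambda_kG_k+O(v_i+v_j).$$

Substituting these relations and using $\delta^2=\theta\delta\epsilon$, we obtain

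$$\eta\langle F_i,\Delta F\rangle=\sum_{k=i}^{j-1}\lambda_k\langle G_i-F_i,G_k\rangle+O\big(a^2(r_i+r_j)+\theta\delta\epsilon\big). \tag{3.8}$$

(3) *Growth of the residual.* By (3.5),

$$\langle F_i,G_k\rangle=-\langle d_k,G_k\rangle+O(\delta\|G_k\|)=O(\delta\|G_k\|).$$

By (3.6) and $\|G_k\|\ge\epsilon$,

$$\langle G_i,G_k\rangle\ge\|G_k\|\big(\epsilon-C(\delta+m_i+m_k)\big).$$

Since $\lambda_k\|G_k\|\asymp\ell_k$, the sum in (3.8) is at least

$$c\delta\epsilon-C\Big(\theta\delta\epsilon+\delta m_i+\sum_{k=i}^{j-1}\ell_km_k\Big).$$

Finally,

$$\log\frac{a_j}{a_i}=\frac{\langle F_i,\Delta F\rangle+O(\delta^2)}{a^2},\qquad \frac{\delta m_i}{a^2}\lesssim r_i,\qquad \frac{m_k}{a^2}\lesssim\frac{r_k}\epsilon.$$

For small $\theta$, the term $c\delta\epsilon$ absorbs all terms $O(\theta\delta\epsilon)$. This proves (3.4). □

From now on $\theta$ is fixed. The logarithm of the residual has little room to grow, so averaging (3.4) along the path bounds the number of iterations.

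**Theorem 3.1.** *If Assumption 3.1 holds and $\epsilon\le\epsilon_0$, then*

$$N\lesssim E\left(\Lambda_\epsilon^{-4}+n^{4/3}\epsilon^{-10/3}\right). \tag{3.9}$$

*Proof.* Recall that $\sum_{k\in I}a_k^4\lesssim E$. If at least half of the indices have $a_k>\Lambda/2$, then $N\lesssim E\Lambda_\epsilon^{-4}$. Assume therefore that at least half have $a_k\le\Lambda/2$.

Place half-open intervals of lengths $\ell_k$, $k\in I$, consecutively so that they cover $[0,S)$. Let $k(s)$ be the index of the interval containing $s$. Define

$$\Pi(s)=\log\min\{a_{k(s)},\Lambda\},\qquad P(s)=a_{k(s)}^{-2}\,\mathbf 1_{\{a_{k(s)}\le\Lambda/2\}},\qquad r(s)=r_{k(s)},$$

and put $r=0$ outside $[0,S)$. The oscillation of $\Pi$ is $O(\log(1/\epsilon))$, and $\epsilon^2P\lesssim1$. Using $\ell_k\gtrsim a_k^2$, $\ell_k/a_k\lesssim\lambda_k$, (2.5) and (3.2), we get

$$\int_0^SP\gtrsim N,\qquad \int_0^Sr=\sum_{k\in I}\frac{\ell_k(m_k+v_k)}{a_k}\lesssim n\sqrt{TE}+\frac E\epsilon. \tag{3.10}$$

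Call $s\in[0,S)$ *regular* if $s+\delta<S$ and $v_k\le\delta/2$ for $k(s)\le k\le k(s+\delta)$. An index with $v_k>\delta/2$ spoils a set of measure at most $\ell_k+\delta\le6v_k^2/\delta$. Since $\epsilon^2\lesssim E$, the irregular points have measure

$$O(\delta+E/\delta)=O(E/\epsilon). \tag{3.11}$$

For regular $s$, the indices $i=k(s)$ and $j=k(s+\delta)$ satisfy (3.3). We claim that

$$\Pi(s+\delta)-\Pi(s)\ge c\epsilon^2P(s)-C\left(r(s)+r(s+\delta)+\frac1\epsilon\int_{s-\delta}^{s+\delta}r\right). \tag{3.12}$$

There are three cases.

- If $a_i\le\Lambda/2$, then $a_j\le\Lambda$, and (3.12) follows from (3.4).
- If $\Lambda/2<a_i\le2\Lambda$, then $P(s)=0$. The claim again follows from (3.4), because truncation at $\log\Lambda$ is nondecreasing and $1$-Lipschitz.
- If $a_i>2\Lambda$, then $a_j>\Lambda$, so both $P(s)$ and the left side vanish.

If $S>\delta$, the integral of the left side of (3.12) over $[0,S-\delta)$ telescopes and is $O(\delta\log(1/\epsilon))$. If $S\le\delta$, there are no regular points. In either case, (3.11) shows that its integral over the regular points is $O(E\epsilon^{-1}\log(1/\epsilon))$. The irregular points contribute $O(E/\epsilon)$ to $\int\epsilon^2P$. Integrating (3.12) and using (3.10), we conclude that

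$$N\epsilon^2\lesssim\frac E\epsilon\log\frac1\epsilon+n\sqrt{TE}. \tag{3.13}$$

By the Cauchy–Schwarz inequality, $T\lesssim\epsilon^{-1}\sum_{k\in I}\ell_k\lesssim\epsilon^{-1}\sqrt{NE}$. Hence either $N\lesssim E\epsilon^{-3}\log(1/\epsilon)$ or $N^{3/4}\lesssim nE^{3/4}\epsilon^{-5/2}$. Both imply (3.9). □

Because the block may start at any index, we also obtain an asymptotic rate for each fixed equation.

**Corollary 3.1.** *Let $F$ be monotone, have a zero, and have a locally $\beta$-Hölder Jacobian, where $0<\beta\le1$. If Algorithm 2.1 with tolerance zero does not terminate, then*

$$\min_{i\le k}\|F(z_i)\|=o\big(k^{-\min\{(1+\beta)/4,\ 3/10\}}\big).$$

*Proof.* By [12, Theorems 3.2 and 3.3], $x_k$, $w_k$ and $z_k$ converge to a zero $x^*$. Thus $E_K\to0$. All evaluated points lie in a ball, on which (3.1) holds with $\omega$ a multiple of $t^\beta$. Put $\epsilon_k=\min_{i\le k}\|G_i\|$, which tends to zero. Theorem 3.1, applied to the indices from $\lceil k/2\rceil$ to $k$, shows that $k\,\epsilon_k^{\max\{4/(1+\beta),\,10/3\}}\to0$. □

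## 4. Lower Bounds and Sharp Iteration Complexity

We now show that the term $\Lambda_\epsilon^{-4}$ in (3.9) is necessary.

### 4.1. The example

Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$. Write its points as $(h,q,p)$, and denote components by the superscripts $h,q,p$. The example has parameters $a,b>0$ and $R$, with $10a\le R\le1$. In this section, $o(1)$ denotes a quantity that tends to zero as $b+a/b\to0$, uniformly in $R$, in the iteration index, and in the sequences allowed by Assumption 2.1.

Fix a nondecreasing $C^\infty$ function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'\le2$. Put

$$\phi_j(t)=\phi(t/a-j),\qquad \Gamma=14+637\sigma\hat\eta,\qquad \kappa=\frac{4\sqrt{\Gamma ba^3}}R.$$

Note that $\kappa\lesssim\sqrt{ab}=o(b)$. Define $F=A/\gamma$, where

$$\begin{aligned}
A^h&=h+\Xi(h),\qquad \Xi(h)=ba^2\big(\phi_1(h)-2\phi_4(h)\big),\\
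A^q&=\Big[\mathrm ib+\phi_1(h)^2\big(1-\phi_8(|q|)\big)(b^{3/2}-\mathrm ib)+a\phi_4(|q|)+40b\phi_7(|q|)\Big]q,\\
A^p&=\mathrm i\kappa p.
\end{aligned} \tag{4.1}$$

The starting point is $x_0=(4a,4a,R/2)$. Clearly $A(0)=0$ and $\|x_0\|\le R$.

The three components have separate roles. The first trial step sends $h$ almost to zero, so the inertial point and the trial point see different fields in the $q$-plane. One field is radial and the other tangential, which makes the projection step very short. The slow rotation in $p$ supplies just enough descent for (2.2) to accept that step.

**Lemma 4.1.** *If $b+a/b$ is small enough, then $A$ is monotone and $C^\infty$, and*

$$\|A'(x)\|\le1+O(b),\qquad \|A'(x)-A'(y)\|\lesssim b\min\{1,\|x-y\|/a\}. \tag{4.2}$$

*Proof.* The functions $\phi_j(|q|)$ vanish near $q=0$, so $A$ is smooth. The first derivatives of $A(h,q,p)-(h,0,0)$ are $O(b)$ and its second derivatives are $O(b/a)$. This proves (4.2).

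The maps $p\mapsto\mathrm i\kappa p$ and $q\mapsto\mathrm ibq$ are skew. Each map $q\mapsto\phi_j(|q|)q$ is the gradient of a convex function. Also, $1+\Xi'\ge1/2$. Consider the quadratic form of $A'$ in a direction with $h$-component $s$ and $q$-component $u$. For $|q|\le8a$ it is at least

$$\tfrac12s^2+b^{3/2}\phi_1(h)^2|u|^2-Cb\,\phi_1(h)|s||u|.$$

For $|q|\ge8a$, the last term of $A^q$ equals $40bq$. The $q$-derivative of its second term has norm at most $2b(1+9\cdot2)=38b$. The form is therefore at least

$$\tfrac12s^2+2b|u|^2-Cb|s||u|.$$

Both expressions are nonnegative for small $b$. □

The next lemma follows the actual iteration, including its three-term direction and its inertia.

**Lemma 4.2.** *There is a constant $c_*>0$ with the following property. If $b+a/b$ is small enough and Algorithm 2.1 is applied to (4.1) from $x_0$ with tolerance zero, then for all $0\le k\le c_*R^2a^{-4}$,*

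$$\eta_k=\gamma,\qquad \min\{\|F(x_k)\|,\|F_k\|,\|d_k\|\}\ge\frac a\gamma,\qquad \|G_k\|\ge\frac{ab}\gamma. \tag{4.3}$$

*Proof.* Let

$$\mathcal B=\{(h,q,p):\ 2a\le h\le6a,\ \ 2a\le|q|\le6a,\ \ R/4\le|p|\le R\}.$$

We prove by induction that $w_j\in\mathcal B$ for $j\le k$, and that

$$\|x_{j+1}-w_j\|\le20\Gamma a^2,\qquad |x_{j+1}^h-w_j^h|\le20\Gamma a^3 \tag{4.4}$$

for $j<k$. This holds for $k=0$. Assume it for $k$, and write $w=w_k=(h,q,p)$.

(1) *The direction.* Since $\alpha<1$, (4.4) shows that $x_k-x_{k-1}$ and $w_k-w_{k-1}$ are $O(a^2)$, and that their $h$-components are $O(a^3)$. On $\mathcal B$,

$$A(h,q,p)=\big(h+\Xi(h),\ g(q)q,\ \mathrm i\kappa p\big),\qquad g(q)=b^{3/2}+a\phi_4(|q|).$$

The last two components have Lipschitz constant $O(b^{3/2}+a+\kappa)=o(b)$. Also, $\|A(w)\|=h+o(a)$. Since $a^3=o(ba^2)$, (2.4) gives

$$e:=\gamma(d_k+F_k)=o(ba^2). \tag{4.5}$$

(2) *The line search.* The first trial point is $z=w-A(w)+e$.-Writing $g=g(q)=o(b)$, we have

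$$z^h=-\Xi(h)+e^h,\qquad z^q=(1-g)q+e^q,\qquad z^p=(1-\mathrm i\kappa)p+e^p.$$

In particular, $|z^h|\le(1+o(1))ba^2<a$ and $|z^q|=|q|+o(a)<7a$. Hence

$$A(z)=\big(z^h,\ (\mathrm ib+a\phi_4(|z^q|))z^q,\ \mathrm i\kappa z^p\big).$$

Because $\Gamma ba^3\le\kappa^2|p|^2\le16\Gamma ba^3=o(b^2a^2)$, it follows that

$$\|A(z)\|=(1+o(1))|A^q(z)|=(1+o(1))\,b|q|. \tag{4.6}$$

We now estimate the three contributions to $\langle A(z),w-z\rangle$.

- The $h$-contribution has absolute value at most $(6+o(1))ba^3$.
- We have $q-z^q=(gz^q-e^q)/(1-g)$ and $\langle\mathrm iz^q,z^q\rangle=0$. Hence the $q$-contribution is $O(ga^3+ba\|e\|)=o(ba^3)$.
- We have $p-z^p=\mathrm i\kappa p-e^p$ and $\|e\|=o(\kappa|p|)$. Hence the $p$-contribution is $(1+o(1))\kappa^2|p|^2$.

Since $\Gamma\ge14$, their sum lies between $\Gamma ba^3/2$ and $17\Gamma ba^3$. By (4.6),

$$\frac{\Gamma a^2}{13}\le\frac{\langle A(z),w-z\rangle}{\|A(z)\|}\le9\Gamma a^2. \tag{4.7}$$

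Moreover, $\|w-z\|\le7a$. By the choice of $\Gamma$, the quotient in (4.7) is at least $\sigma\hat\eta\|w-z\|^2$. This implies (2.2), so $\eta_k=\gamma$ and $z_k=z$.

The remaining assertions of (4.3) follow from (4.5), (4.6), $h\ge2a$ and $x_k^h=h+O(a^3)$. Furthermore,

$$x_{k+1}=w-\xi A(z),\qquad c\,\frac ab\le\xi=\frac{\rho_k\ell_k}{\|A(z)\|}\le10\Gamma\frac ab. \tag{4.8}$$

Together with (4.7) and the bound on $z^h$, this proves (4.4) for $j=k$.

(3) *The next point lies in $\mathcal B$.* Apply Lemma 2.3 to the three scalar sequences

$$U_j^h=x_j^h,\qquad U_j^q=|x_j^q|^2,\qquad U_j^p=|x_j^p|^2.$$

Their forcing terms at index $k$ are $f^h=-\xi z^h$,

$$f^q=\alpha_k(1+\alpha_k)|x_k^q-x_{k-1}^q|^2+\xi^2|A^q(z)|^2-2\xi\langle A^q(z),q\rangle, \tag{4.9}$$

and the expression $f^p$ obtained by replacing $q$ with $p$ in (4.9).

First, $f^h=\xi(\Xi(h)+o(ba^2))=O(a^3)$. It is positive if $h\le4a$ and negative if $h\ge5a$.

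Second, by (4.6) and (4.8), the sum of the first two terms of (4.9) lies between $ca^4$ and $Ca^4$. Substituting $q=(z^q-e^q)/(1-g)$ gives

$$\xi\langle A^q(z),q\rangle=\frac{\xi a\,\phi_4(|z^q|)\,|z^q|^2}{1-g}+o(a^4).$$

The fraction vanishes if $|q|\le3.75a$, and it is at least $ca^4/b$ if $|q|\ge5.25a$. Thus $f^q>0$ in the first case and $f^q<0$ in the second. In all cases, $f^q=O(a^4/b)=o(a^2)$.

Third, $\langle A^p(z),p\rangle=\langle A^p(z),p-z^p\rangle=O(ba^3)$. Hence $f^p=O(a^4)$.

These conclusions also hold at all earlier indices. For $j\le k+1$, (4.4) gives

$$\widehat U_j^h=w_j^h+o(a),\qquad \widehat U_j^q=|w_j^q|^2+o(a^2),\qquad \widehat U_j^p=|w_j^p|^2+o(R^2).$$

Consequently, each of $\widehat U_j^h$ and $(\widehat U_j^q)^{1/2}$ starts at $4a$ and changes by $o(a)$ per iteration. Each increases when it is below $3.5a$ and decreases when it is above $5.5a$. Both $w_{k+1}^h$ and $|w_{k+1}^q|$ therefore lie in $[3.5a-o(a),\,5.5a+o(a)]$. Finally,

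$$\big|\widehat U_{k+1}^p-R^2/4\big|\le C(k+1)a^4.$$

For small $c_*$, this is at most $R^2/8$ as long as $k+1\le c_*R^2a^{-4}$. Thus $w_{k+1}\in\mathcal B$, which completes the induction. □

### 4.2. Worst-case complexity

Call $(F,x_0)$ *admissible* if $F:\mathbb R^n\to\mathbb R^n$ is monotone, satisfies (3.1) on all of $\mathbb R^n$, and has a zero within distance $R$ of $x_0$. Let $\mathcal N(\epsilon)$ be the supremum, over admissible pairs, of the number of iterations that Algorithm 2.1 completes with tolerance $\epsilon$.

**Theorem 4.1.** *Let $n\ge5$, $\gamma L>1$ and $0<R\le1$. Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\to0$. Under Assumption 2.1, the following hold.*

*(i) For all sufficiently small $\epsilon$, we have $\mathcal N(\epsilon)\gtrsim R^2\Lambda_\epsilon^{-4}$.*

*(ii) For every sufficiently large $N$, there is an admissible pair whose run with tolerance zero satisfies*

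$$\min_{k\le N}\|F(w_k)\|\gtrsim R^{1/2}N^{-1/4}.$$

*Proof.* Use (4.1), extended by the zero map in the remaining $n-5$ coordinates. Take $b=c_1\omega(a)$, where $c_1>0$ is a small constant. Then $b+a/b\to0$ as $a\to0$. Since $\omega$ is increasing and concave,

$$\omega(a)\min\{1,t/a\}\le\omega(t),\qquad t\ge0.$$

Lemma 4.1 and $\gamma L>1$ therefore show that the pair is admissible for small $a$.

For (i), take $a=C_1\Lambda_\epsilon$ with $C_1\ge1$ and $c_1C_1>\gamma$. Then $ab\ge c_1C_1\epsilon>\gamma\epsilon$. By Lemma 4.2, none of the four stopping tests is met for $k\le c_*R^2a^{-4}$. For (ii), take $a=(c_*R^2/N)^{1/4}$ and apply (4.3). □

Combining the two bounds gives the main result.

**Theorem 4.2 (Sharp iteration complexity).** *Let Assumption 2.1 hold, and fix $n\ge5$, $L>1/\gamma$ and $0<R\le1$. Let $\omega$ be a modulus with $\liminf_{t\to0}\omega(t)t^{-1/5}>0$. Then there are positive constants $C_-,C_+$, independent of $R$ and $\epsilon$, such that for all sufficiently small $\epsilon$,*

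$$C_-R^2\Lambda_\epsilon^{-4}\le\mathcal N(\epsilon)\le C_+R^2\Lambda_\epsilon^{-4}.$$

*In particular, if $\omega(t)=Ht^\beta$ with $H>0$ and $0<\beta\le1/5$, then*

$$\mathcal N(\epsilon)=\Theta\Big(R^2(H/\epsilon)^{4/(1+\beta)}\Big)\qquad\text{as }\epsilon\to0.$$

*Proof.* The lower bound is Theorem 4.1(i). For the upper bound, apply Theorem 3.1 with $K=0$ and $E\le R^2$. The condition on $\omega$ makes $\Lambda_\epsilon^{6/5}/\epsilon$ bounded as $\epsilon\to0$. Hence $\epsilon^{-10/3}$ is at most a constant multiple of $\Lambda_\epsilon^{-4}$. □

**Remark 4.1.** (i) If no modulus is prescribed, $b$ can be kept fixed in Lemma 4.2. This gives $\Omega(R^2\epsilon^{-4})$ iterations for $n\ge5$ and $\gamma L>1$. Monotonicity alone therefore does not improve the non-asymptotic bound of [12].

(ii) The steplength condition cannot be dropped. By Lipschitz continuity,

$$\ell_k\|G_k\|/\eta_k=-\langle G_k,d_k\rangle\ge(1-\gamma L)\|d_k\|^2-\|d_k+F_k\|\|d_k\|.$$

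If $\gamma L<1$, Lemma 2.2 then gives $(1-\gamma L)a_k\lesssim v_k$, and so $\mathcal N(\epsilon)\lesssim R^2(1-\gamma L)^{-2}\epsilon^{-2}$. The threshold $1/L$ is familiar from the extragradient method, which fails on $F(x)=Lx$ with a longer extrapolation step [7]. The $h$-component of (4.1) uses this scalar map at its critical step.

(iii) Formula (2.1) enters the proofs only through Lemma 2.1. The results therefore hold for every direction satisfying (2.3) and (2.4), including $d_k=-F_k$.

## 5. Conclusions

The iteration complexity of IRTTCGPMN on monotone equations depends on the continuity of a Jacobian that the method never evaluates. Under the parameter conditions of [12], for fixed $n\ge5$ and $\gamma L>1$, a $\beta$-Hölder Jacobian with $0<\beta\le1/5$ lowers the complexity exponent from $4$ to exactly $4/(1+\beta)$. The gain depends on the stopping test at $z_k$, since the worst-case residual at $w_k$ remains of order $k^{-1/4}$.

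For $1/5<\beta<1$ we have shown only that the exponent lies between $4/(1+\beta)$ and $10/3$. We also do not know whether Theorem 3.1 extends to pseudo-monotone mappings, or whether its dependence on the dimension can be removed.
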